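\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bsig}{\boldsymbol{\sigma}}

\title{\bf The Three-level Stochastic Linear-quadratic Stackelberg Game with Nested Information: A Short Proof with Corrected Riccati Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

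\noindent{\bf Abstract:}\quad
This paper treats the three-level stochastic linear-quadratic Stackelberg game of Kang and Shi, under their assumptions: nested Brownian filtrations, bounded deterministic coefficients, controls in the drift only, nonnegative state weights and uniformly positive control weights. Their main theorem represents the open-loop equilibrium as a feedback of a $4n$-dimensional state and its two filtering estimates, through three Riccati equations. A scalar example shows that the printed coefficients need correction. We give a short proof of the corrected theorem, including uniqueness of the equilibrium and solvability of the Riccati equations on every finite horizon. One recursion of bounded operators solves the problems of all three players, and the same recursion prevents the Riccati solutions from blowing up.

\vspace{2mm}

\noindent{\bf Keywords:}\quad Stackelberg differential game; nested information; response operator; Riccati equation

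\section{Introduction}

The subject of this paper is a stochastic {\it linear-quadratic} (LQ) Stackelberg differential game with three levels. Player 3 announces a control, Player 2 responds, and Player 1 responds to both. A player at a higher level has more information. The following example shows how such a game may arise.

\begin{example}
(Stock in a supply chain) A retailer, a distributor and a manufacturer adjust a common stock at rates $v_1,v_2,v_3$. Its deviation from a target obeys
\[
dx=(v_1+v_2+v_3)dt+\sum_{i=1}^3(C_ix+\sigma_i)dW_i ,
\]
and firm $k$ minimizes $\E\int_0^T(Q_kx^2+R_kv_k^2)dt$. The retailer sees the demand noise $W_3$. The distributor also sees the transport noise $W_2$. The manufacturer, who commits first, sees in addition the production noise $W_1$. Each firm wants a rule that computes its action from its own estimates.
\end{example}

For two levels, Simaan and Cruz \cite{SC} solved deterministic LQ Stackelberg games in a Hilbert space; see also Freiling et al.\ \cite{FJL}. Yong \cite{Y02} obtained a feedback representation in the stochastic case by doubling the dimension, provided that a Riccati equation is solvable. Bensoussan et al.\ \cite{BCS} worked directly with the follower's Hamiltonian system, and solved the resulting Riccati equation under additional assumptions. Sun et al.\ \cite{SWW} treated the zero-sum case. Operator formulations of stochastic two-level games appear in Feng et al.\ \cite{FHH} and Yang et al.\ \cite{YXW}. Shi et al.\ \cite{SWX16,SWX17} studied two-level games with asymmetric information. For a multilevel hierarchy with symmetric information, Li and Yu \cite{LY} characterized the unique equilibrium by a {\it forward-backward stochastic differential equation} (FBSDE) with a self-similar domination-monotonicity structure.

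The game considered here is that of Kang and Shi \cite{KS}. Their main result (Theorem 3 there, completed by their formulas (3.46) and (3.47)) expresses the equilibrium through a $4n$-dimensional state, its two filtering estimates, and three $4n\times4n$ Riccati equations. They apply a maximum principle, a decoupling and a filtering step at each level. This takes six Riccati equations in all, and the solutions at each level enter the coefficients of the next. Two points need repair. First, the strategy printed in their Theorem 3 is not always optimal (Example \ref{ex} below), so the theorem cannot be proved with those coefficients. Second, solvability of the Riccati system is inferred from its triangular form, which does not by itself exclude blow-up.

We prove the theorem with corrected coefficients, with the same hypotheses and the same form of feedback, and we prove the solvability of the Riccati system. The argument rests on the recursion
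\[
\Gamma_0=I,\qquad \Gamma_k=(I+\Gamma_{k-1}S_k\Gamma_{k-1}^*M_k)^{-1}\Gamma_{k-1},\qquad S_k,M_k\ge0,
\]
where $\Gamma_k$ describes how an external drift is modified by the reactions of the lowest $k$ players. It yields optimality, uniqueness and the bound on the Riccati solutions. We decouple only once, with matrices read off from the data. The proof of the main theorem needs no maximum principle, no existence theorem for backward equations or FBSDEs, and no Riccati equation for the two lower levels.

Several ingredients are borrowed. The Hilbert space viewpoint is that of \cite{SC,FJL}, and the enlargement of the state follows \cite{Y02,BCS,LY}. The splitting of a state into estimates and errors is used in mean-field control \cite{Y13} and in partially observed control \cite{SX}. Continuing a decoupling by an estimate that is uniform in the initial time is also a known principle; compare \cite{MWZZ,SLY}. What we add is the use of the recursion to supply this estimate for the three-level game, together with the corrected equations.

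Section 2 states the game and the two standard facts that we use. Section 3 derives the equilibrium and compares it with \cite{KS}. Section 4 concludes.

\section{Problem formulation}

Fix $T>0$ and a standard Brownian motion $(W_1,W_2,W_3)$ on a complete probability space. The filtrations $\mathcal G^1\subseteq\mathcal G^2\subseteq\mathcal G^3$ of the players are the augmented filtrations of $W_3$, of $(W_2,W_3)$ and of $(W_1,W_2,W_3)$. Player $k$ chooses $v_k$ in the Hilbert space $\mathcal V_k$ of $\R^n$-valued, $\mathcal G^k$-progressively measurable processes with $\E\int_0^T|v_k|^2dt<\infty$. The state solves the {\it stochastic differential equation} (SDE)
\begin{equation}\label{state}
dx=\Big[Ax+\sum_{k=1}^3B_kv_k+b\Big]dt+\sum_{i=1}^3[C_ix+\sigma_i]dW_i,\qquad x(0)=x_0\in\R^n,
\end{equation}
and the cost of Player $k$ is
\begin{equation}\label{cost}
J_k=\frac12\E\Big\{\int_0^T\big[\langle Q_kx,x\rangle+\langle R_kv_k,v_k\rangle+2\langle m_k,x\rangle+2\langle n_k,v_k\rangle\big]dt+\langle G_kx(T),x(T)\rangle\Big\}.
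\end{equation}
Time arguments are usually suppressed. As in \cite{KS}, we assume throughout:

\medskip
\noindent{\bf (H)} The $n\times n$ matrices $A,B_k,C_k,Q_k,R_k$ and the vectors $b,\sigma_k,m_k,n_k$ are bounded, measurable, deterministic functions of time. The matrices $Q_k,R_k$ and the constant matrices $G_k$ are symmetric, with $Q_k\ge0$, $G_k\ge0$ and $R_k\ge\delta I$ for some $\delta>0$.
\medskip

The {\it response} of Player 1 to $(v_2,v_3)$ minimizes $J_1$ over $\mathcal V_1$. The response of Player 2 to $v_3$ minimizes $J_2$ over $\mathcal V_2$, with Player 1 responding to each choice. Player 3 minimizes $J_3$ over $\mathcal V_3$, with both others responding. The resulting triple $(v_1^*,v_2^*,v_3^*)$ is an {\it open-loop Stackelberg equilibrium}. We seek a feedback representation of this triple.

Write $(E_kz)(t)\triangleq\E[z(t)|\mathcal G_t^k]$, $\check z\triangleq E_1z$ and $\hat z\triangleq E_2z$. On $\cH\triangleq\mathcal V_3$, the operator $E_k$ is the orthogonal projection onto $\mathcal V_k$, and it commutes with multiplication by deterministic matrices. Put
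\[
\Delta_1\triangleq E_1,\qquad \Delta_2\triangleq E_2-E_1,\qquad \Delta_3\triangleq I-E_2 .
\]
Besides It\^o's formula, we use two standard facts on intervals $[s,T]\subseteq[0,T]$. In both, the data are $\mathcal G^3$-adapted and square integrable.

\medskip
\noindent{\bf (F1)} A linear SDE with bounded coefficients has a unique strong solution $z$. Moreover, $\E\sup_{[s,T]}|z|^2$ is at most a constant times the sum of $\E|z(s)|^2$ and the squared $L^2$ norms of the inhomogeneous terms. The constant depends only on $T$ and the bound on the coefficients \cite[Chapter 1]{YZ}.

\medskip
\noindent{\bf (F2)} If $dz=\alpha\,dt+\sum_{i=1}^3\beta_i\,dW_i$, then $d(E_kz)=E_k\alpha\,dt+\sum_{i=4-k}^3E_k\beta_i\,dW_i$. For step integrands this follows from independence of the Brownian increments, and the general case follows by $L^2$ approximation; see \cite[Lemma 5.4]{X}.

\section{Stackelberg equilibrium strategies}

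We first solve the problems of the three players by one induction, and then put the solution in feedback form.

\subsection{Problems of Players 1, 2 and 3}

The controls act on the state only through $u\triangleq\sum_kB_kv_k\in\cH$. Thus $x=h+Lu$, where $h$ is the uncontrolled state and $z=Lu$ solves $dz=(Az+u)dt+\sum_iC_iz\,dW_i$ with zero initial value. By (F1), the identity
\begin{equation}\label{M}
\langle M_ku+g_k,w\rangle_\cH=\E\Big\{\int_0^T\langle Q_kx+m_k,Lw\rangle dt+\langle G_kx(T),(Lw)(T)\rangle\Big\},\qquad x=h+Lu,
\end{equation}
for $u,w\in\cH$, defines $g_k\in\cH$ and a bounded self-adjoint operator $M_k\ge0$. Up to a constant,
\begin{equation}\label{J}
J_k=\tfrac12\langle M_ku,u\rangle_\cH+\langle g_k,u\rangle_\cH+\tfrac12\langle R_kv_k,v_k\rangle_\cH+\langle n_k,v_k\rangle_\cH .
\end{equation}
Set $N_k\triangleq B_kR_k^{-1}B_k^\top$ and $S_k\triangleq N_kE_k$. The operator $S_k$ is also bounded, self-adjoint and nonnegative.

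For any bounded self-adjoint $P,M\ge0$, the operator $I+PM$ has the inverse
\[
I-P^{1/2}(I+P^{1/2}MP^{1/2})^{-1}P^{1/2}M,
\]
whose norm is at most $1+\|P\|\|M\|$. Therefore
\[
\Gamma_0\triangleq I,\qquad\Gamma_k\triangleq(I+\Gamma_{k-1}S_k\Gamma_{k-1}^*M_k)^{-1}\Gamma_{k-1},\qquad k=1,2,3,
\]
are invertible operators, with norms bounded in terms of the $\|S_j\|$ and $\|M_j\|$ alone. Since $\Gamma_k^{-1}=\Gamma_{k-1}^{-1}+S_k\Gamma_{k-1}^*M_k$, we have
\begin{equation}\label{Gamma}
\Gamma_k^{-1}=I+\sum_{j\le k}S_j\Gamma_{j-1}^*M_j .
\end{equation}

We claim that, for any controls of the players above level $k$, the responses of Players $1,\dots,k$ exist, are unique, and are characterized by
\begin{equation}\label{foc}
v_j=-R_j^{-1}\big[B_j^\top E_j\Gamma_{j-1}^*(M_ju+g_j)+n_j\big],\qquad 1\le j\le k .
\end{equation}
For $k=0$ there is nothing to prove. Suppose that the claim holds for $k-1$. Multiplying the $j$th equation by $B_j$, summing over $j<k$ and using \eqref{Gamma}, we get
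\[
u=\Gamma_{k-1}\Big[\sum_{j\ge k}B_jv_j-\sum_{j<k}\big(S_j\Gamma_{j-1}^*g_j+B_jR_j^{-1}n_j\big)\Big].
\]
So, once the lower players respond, $u$ is an affine function of $v_k$ with linear part $\Gamma_{k-1}B_k$. By \eqref{J}, $J_k$ is then a continuous quadratic functional on $\mathcal V_k$ with Hessian at least $\delta I$. It has a unique minimizer, which is the only zero of its gradient
\[
B_k^\top E_k\Gamma_{k-1}^*(M_ku+g_k)+R_kv_k+n_k .
\]
This gives the $k$th equation in \eqref{foc} and completes the induction. We have proved the following.

\begin{theorem}\label{open}
Under {\rm(H)}, all responses exist and are unique, and the game has exactly one open-loop Stackelberg equilibrium. An admissible triple is this equilibrium if and only if it satisfies \eqref{foc} with $k=3$ and $u=\sum_jB_jv_j$.
\end{theorem}

\subsection{Problem of feedback representation}

\noindent{\it Step 1. Enlarging the system.}
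For matrices or operators $a_1,a_2,a_3$, let
\[
\Lambda(a_1,a_2,a_3)\triangleq\begin{pmatrix}a_1&a_2&a_3&0\\0&a_1&0&0\\0&0&a_1&0\\0&0&a_2&a_1\end{pmatrix}.
\]
Lists of four blocks denote columns. Put $\bS\triangleq\Lambda(S_1,S_2,S_3)$, $\bM\triangleq\Lambda(M_1,M_2,M_3)^*$ and $f\triangleq(f_1,0,0,0)$, where $f_1\triangleq-\sum_kB_kR_k^{-1}n_k$. Suppose that $U,Y,\gamma\in\cH^4$ satisfy
\begin{equation}\label{big}
U=f-\bS Y,\qquad Y=\bM U+\gamma .
\end{equation}
Written out in blocks, these equations are
\[
\begin{aligned}
U_1&=f_1-S_1Y_1-S_2Y_2-S_3Y_3,\qquad& Y_1&=M_1U_1+\gamma_1,\\
U_2&=-S_1Y_2,& Y_2&=M_2U_1+M_1U_2+\gamma_2,\\
U_3&=-S_1Y_3,& Y_3&=M_3U_1+M_1U_3+M_2U_4+\gamma_3,\\
U_4&=-S_2Y_3-S_1Y_4,& Y_4&=M_1U_4+\gamma_4 .
\end{aligned}
\]
The last row gives $U_4=-\Gamma_1(S_2Y_3+S_1\gamma_4)$. With $\tilde\gamma_1\triangleq\gamma_1$, $\tilde\gamma_2\triangleq\gamma_2$ and $\tilde\gamma_3\triangleq\gamma_3-M_2\Gamma_1S_1\gamma_4$, the two middle rows become
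\[
(I+M_1S_1)Y_2=M_2U_1+\tilde\gamma_2,\qquad (I+M_1S_1+M_2\Gamma_1S_2)Y_3=M_3U_1+\tilde\gamma_3 .
\]
By \eqref{Gamma}, the operators on the left are the inverses of $\Gamma_1^*$ and $\Gamma_2^*$. Hence
\begin{equation}\label{Yk}
Y_k=\Gamma_{k-1}^*(M_kU_1+\tilde\gamma_k),\qquad k=1,2,3,
\end{equation}
and the first row gives $U_1=\Gamma_3\big(f_1-\sum_kS_k\Gamma_{k-1}^*\tilde\gamma_k\big)$. These formulas bound $U_1$, then $Y_2,Y_3$, then $U_2,U_3,U_4$. Thus
\begin{equation}\label{Ubound}
\|U\|\le c\,(\|f\|+\|\gamma\|),
\end{equation}
where $c$ depends only on upper bounds for the $\|S_k\|$ and $\|M_k\|$.

\medskip
\noindent{\it Step 2. Decoupling.}
Define
\[
\begin{gathered}
\bA\triangleq\Lambda(A,0,0),\quad \bC_i\triangleq\Lambda(C_i,0,0),\quad \bQ\triangleq\Lambda(Q_1,Q_2,Q_3)^\top,\quad \bG\triangleq\Lambda(G_1,G_2,G_3)^\top,\\
\bN_1\triangleq\Lambda(N_1,N_2,N_3),\qquad \bN_2\triangleq\Lambda(0,N_2,N_3),\qquad \bN_3\triangleq\Lambda(0,0,N_3),\\
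\bb\triangleq(b,0,0,0),\qquad \bsig_i\triangleq(\sigma_i,0,0,0),\qquad \bmm\triangleq(m_1,m_2,m_3,0).
\end{gathered}
\]
Since $E_k=\sum_{j\le k}\Delta_j$, we have $\bS=\sum_j\bN_j\Delta_j$. Consider the three $4n\times4n$ Riccati equations
\begin{equation}\label{Ric}
\left\{\begin{aligned}
&\dot K_j+K_j\bA+\bA^\top K_j+\sum_{i=1}^3\bC_i^\top K_{\max\{j,4-i\}}\bC_i-K_j\bN_jK_j+\bQ=0,\\
&K_j(T)=\bG,\qquad j=1,2,3,
\end{aligned}\right.
\end{equation}
which are triangular in the order $K_3,K_2,K_1$, and the linear equation
\begin{equation}\label{eta}
\dot\eta+(\bA^\top-K_1\bN_1)\eta+K_1(\bb+f)+\sum_{i=1}^3\bC_i^\top K_{4-i}\bsig_i+\bmm=0,\qquad\eta(T)=0 .
\end{equation}
Solutions are understood to be absolutely continuous, and the $K_j$ need not be symmetric.

Suppose that \eqref{Ric} has a solution on $[s,T]$. Then \eqref{eta} has a unique solution there. Given a square integrable, $\mathcal G_s^3$-measurable $\xi$ with values in $\R^{4n}$, use (F1) to solve
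\begin{equation}\label{closed}
\left\{\begin{aligned}
dX^1&=\big[(\bA-\bN_1K_1)X^1-\bN_1\eta+\bb+f\big]dt+[\bC_3X^1+\bsig_3]dW_3,\\
dX^2&=(\bA-\bN_2K_2)X^2dt+\big[\bC_2(X^1+X^2)+\bsig_2\big]dW_2+\bC_3X^2dW_3,\\
dX^3&=(\bA-\bN_3K_3)X^3dt+\big[\bC_1(X^1+X^2+X^3)+\bsig_1\big]dW_1\\
&\quad+\bC_2X^3dW_2+\bC_3X^3dW_3,
\end{aligned}\right.
\end{equation}
with $X^j(s)=\Delta_j\xi$, the conditional expectations being taken at time $s$. The process $X^j$ is $\mathcal G^j$-adapted. By (F2), $E_1X^2$ and $E_2X^3$ solve homogeneous linear SDEs with zero initial values, so they vanish. Consequently $X\triangleq X^1+X^2+X^3$ satisfies $\Delta_jX=X^j$.

Now define
\[
Y\triangleq\sum_{j=1}^3K_jX^j+\eta,\qquad U\triangleq f-\bS Y=f-\sum_{j=1}^3\bN_jK_jX^j-\bN_1\eta .
\]
Adding the equations in \eqref{closed} gives
\begin{equation}\label{X}
dX=(\bA X+U+\bb)dt+\sum_{i=1}^3(\bC_iX+\bsig_i)dW_i,\qquad X(s)=\xi .
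\end{equation}
Also by \eqref{closed}, the coefficient of $dW_i$ in $dY$ is
\[
Z_i\triangleq\sum_{j=1}^3K_{\max\{j,4-i\}}\bC_iX^j+K_{4-i}\bsig_i ,
\]
and by \eqref{Ric} and \eqref{eta} the drift of $Y$ is
\[
\begin{aligned}
&\sum_{j=1}^3(\dot K_j+K_j\bA-K_j\bN_jK_j)X^j+\dot\eta-K_1\bN_1\eta+K_1(\bb+f)\\
&\qquad=-\Big[\bA^\top Y+\sum_{i=1}^3\bC_i^\top Z_i+\bQ X+\bmm\Big].
\end{aligned}
\]
Moreover $Y(T)=\bG X(T)$. Let $V$ solve $dV=(\bA V+w)dt+\sum_i\bC_iV\,dW_i$, with arbitrary adapted, square integrable data $w$ and $V(s)$. It\^o's formula for $\langle Y,V\rangle$ yields
\begin{equation}\label{dual}
\E\langle Y(s),V(s)\rangle+\E\int_s^T\langle Y,w\rangle dt=\E\Big\{\int_s^T\langle\bQ X+\bmm,V\rangle dt+\langle\bG X(T),V(T)\rangle\Big\}.
\end{equation}
The stochastic integrals have mean zero because $X^1,X^2,X^3,V$ have square integrable suprema.

\medskip
\noindent{\it Step 3. Solvability of the Riccati equations.}
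System \eqref{Ric} is polynomial in $(K_1,K_2,K_3)$ with bounded measurable coefficients. It therefore has a unique maximal solution backward from $T$. Either this solution exists on $[0,T]$, or it exists on some $(\tau,T]$ with $\tau\ge0$ and is unbounded there. So it suffices to bound $K_j(s)$ uniformly over the points $0<s<T$ of its interval of existence.

The data $b,\sigma_i,m_k,n_k$ do not occur in \eqref{Ric}, so in this step we set them to zero. Then $f=0$ and $\eta=0$. Define $L,M_k,S_k$ as before, but on $[s,T]$, keeping the filtrations $\mathcal G^k$. By (F1) their norms are bounded independently of $s$, and hence so is the constant in \eqref{Ubound}. Below, $c$ denotes constants independent of $s$, $\xi$ and the $K_j$, and $\|\xi\|^2\triangleq\E|\xi|^2$.

By \eqref{X}, $X=H+LU$, where $L$ acts blockwise and $H$ solves \eqref{X} with $U=0$. Taking $V(s)=0$ in \eqref{dual}, so that $V=Lw$, we obtain $Y=\bM U+\gamma$ with
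\[
\langle\gamma,w\rangle_{\cH^4}=\E\Big\{\int_s^T\langle\bQ H,Lw\rangle dt+\langle\bG H(T),(Lw)(T)\rangle\Big\}.
\]
Thus \eqref{big} holds, and $\|\gamma\|\le c\|\xi\|$ by (F1). Then \eqref{Ubound} gives $\|U\|\le c\|\xi\|$, and (F1) applied to \eqref{X} gives $\E\sup_{[s,T]}|X|^2\le c\|\xi\|^2$. Taking instead $w=0$ and $V(s)=Y(s)$ in \eqref{dual}, we get $\|Y(s)\|^2\le c\|\xi\|\,\|Y(s)\|$, that is,
\[
\Big\|\sum_{j=1}^3K_j(s)\Delta_j\xi\Big\|\le c\,\|\xi\| .
\]
Choose $\xi=W_{4-j}(s)a$ with $a\in\R^{4n}$. Then $\Delta_j\xi=\xi$ and the other two projections of $\xi$ vanish, so $|K_j(s)a|\le c|a|$. Hence the solution of \eqref{Ric} exists on $[0,T]$.

\medskip
\noindent{\it Step 4. Verification.}
Return to the original data and apply Step 2 with $s=0$ and $\xi=(x_0,0,0,0)$. By \eqref{X},
\[
X=(h+LU_1,\,LU_2,\,LU_3,\,LU_4).
\]
Taking $V(0)=0$ in \eqref{dual} and comparing with \eqref{M}, we find that \eqref{big} holds with $\gamma=(g_1,g_2,g_3,0)$. Put
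\[
v_k^*\triangleq-R_k^{-1}(B_k^\top E_kY_k+n_k)\in\mathcal V_k,\qquad k=1,2,3 .
\]
The first block of $U=f-\bS Y$ says that $U_1=\sum_kB_kv_k^*$. Since $\tilde\gamma_k=g_k$, formula \eqref{Yk} shows that this triple satisfies \eqref{foc}. By Theorem \ref{open} it is the equilibrium, and its state is $h+LU_1$.

\medskip
Let $\bB_k$ be the $4n\times n$ matrix whose $k$th block is $B_k$ and whose other three blocks vanish. Since $E_kY=\sum_{j\le k}K_jX^j+\eta$, Steps 1--4 prove the main theorem.

\begin{theorem}\label{main}
Assume {\rm(H)} and let $T>0$ be arbitrary. The Riccati system \eqref{Ric} and equation \eqref{eta} have unique solutions on $[0,T]$. Let $(X^1,X^2,X^3)$ be the unique solution of \eqref{closed} with $X^1(0)=(x_0,0,0,0)$ and $X^2(0)=X^3(0)=0$, and put $X=X^1+X^2+X^3$. Then $\check X=X^1$ and $\hat X=X^1+X^2$, and the unique open-loop Stackelberg equilibrium is given, for a.e.\ $t$ and a.s., by
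\begin{equation}\label{feedback}
\begin{aligned}
v_1^*&=-R_1^{-1}\big\{\bB_1^\top\big[K_1\check X+\eta\big]+n_1\big\},\\
v_2^*&=-R_2^{-1}\big\{\bB_2^\top\big[K_2\hat X+(K_1-K_2)\check X+\eta\big]+n_2\big\},\\
v_3^*&=-R_3^{-1}\big\{\bB_3^\top\big[K_3X+(K_2-K_3)\hat X+(K_1-K_2)\check X+\eta\big]+n_3\big\}.
\end{aligned}
\end{equation}
The equilibrium state is the first $n$-dimensional block of $X$.
\end{theorem}

\begin{remark}
The responses to arbitrary announced controls, which are the subject of the intermediate Theorems 1 and 2 of \cite{KS}, also have a feedback form. Fix $v_l$ for $l>k$, absorb $\sum_{l>k}B_lv_l$ into $b$, which becomes an element of $\cH$, and then set $B_l=0$ for $l>k$. Section 3.1 and Steps 1 and 3 are unaffected. Replace \eqref{eta} by the backward SDE
\[
-d\eta=\Big[\bA^\top\eta+\sum_{j}K_j\Delta_j(\bb+f-\bN_j\eta)+\sum_i\bC_i^\top(K_{4-i}\bsig_i+\theta_i)+\bmm\Big]dt-\sum_i\theta_i\,dW_i
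\]
with $\eta(T)=0$. Its driver is Lipschitz in mean square, uniformly in time, so the usual contraction argument gives a unique solution. In \eqref{closed}, give $X^j$ the drift $(\bA-\bN_jK_j)X^j+\Delta_j(\bb+f-\bN_j\eta)$. Steps 2 and 4 then hold with $\sum_j\bN_j\Delta_j\eta$ in place of $\bN_1\eta$ in $U$, and $Z_i+\theta_i$ in place of $Z_i$. The response of Player $j\le k$ is the $j$th line of \eqref{feedback} with $E_j\eta$ in place of $\eta$.
\end{remark}

\subsection{Comparison with the formulas of Kang and Shi}

This subsection is not part of the proof. It explains why the coefficients of \cite{KS} have to be changed. In equations (3.5)--(3.6) of \cite{KS}, the adjoint process of Player 1 is written as $-px-\varphi$, and the martingale part of $\varphi$ is assumed to involve only $W_3$. But the driver of $\varphi$, in their (3.9), contains $x-\check x$, which depends on $W_1$ and $W_2$. The missing martingale terms would enter the drift through $C_1$ and $C_2$. The omission carries over to the strategy of Player 3.

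\begin{example}\label{ex}
Let $n=1$ and $B_1=B_3=C_1=G_1=m_3=R_1=R_2=R_3=1$. Let $x_0$ and all other data be zero. Denote by $e_1,\dots,e_4$ the standard basis of $\R^4$.

We first evaluate the formulas of \cite{KS}, in the notation and numbering of that paper. Equation (3.8) reads $\dot p+p-p^2=0$, $p(T)=1$, so $p\equiv1$. Equations (3.22)--(3.23) give $P_1=P_2=0$. Reading $\bar{\bar{\mathcal F}}_3$ as a row, as the dimensions require, we get
\[
\begin{gathered}
\bar{\bar{\mathfrak A}}_1=\operatorname{diag}(0,-1,0,-1),\qquad\bar{\bar{\mathfrak A}}_2=0,\qquad\bar{\bar{\mathfrak A}}_3=\operatorname{diag}(-1,0,-1,0),\\
\bar{\mathfrak B}_3=\bar{\bar f}_3=e_1,\qquad\bar{\bar{\mathfrak F}}_3=\bar{\mathfrak F}_3=e_4^\top .
\end{gathered}
\]
The Riccati system (3.39)--(3.41) is solved by $\mathcal P_1=\rho\,e_4e_4^\top$ and $\mathcal P_2=\mathcal P_3=0$, where $\dot\rho=2\rho+1$ and $\rho(T)=0$. The solution $\Omega$ of (3.42) is deterministic, and its first component satisfies $\dot\Omega_1-\Omega_1+1=0$, $\Omega_1(T)=0$. The strategy (3.38) of Player 3 is therefore the continuous process $-e_4^\top\mathcal X_3-\Omega_1$, whose initial value is
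\[
-\int_0^Te^{-t}dt .
\]

We now apply Theorem \ref{main}. Here $\bA=\bQ=\bC_2=\bC_3=0$, $\bC_1=\bG=I$, $\bmm=e_3$, $\bN_2=\bN_3=e_1e_3^\top$ and $\bN_1=I+e_1e_3^\top$. Since $(e_1e_3^\top)^2=0$, each $K_j$ is a linear combination of $I$ and $e_1e_3^\top$. The coefficient of $I$ is $e^{T-t}$ in $K_3$, and in $K_1$ it is the solution $\kappa$ of
\[
\dot\kappa+e^{T-t}-\kappa^2=0,\qquad\kappa(T)=1 .
\]
The third component of \eqref{eta} is $\dot\eta_3-\kappa\eta_3+1=0$. Thus $v_3^*$ is a continuous process with
\[
v_3^*(0)=-\eta_3(0)=-\int_0^T\exp\Big(-\int_0^t\kappa(r)dr\Big)dt .
\]
For $t<T$, variation of constants gives
\[
\kappa(t)-1=\int_t^T(e^{T-r}-1)\exp\Big(-\int_t^r(\kappa(q)+1)dq\Big)dr>0 .
\]
So the two continuous strategies have different initial values, and are different elements of $\mathcal V_3$. By uniqueness, the strategy printed in Theorem 3 of \cite{KS} is not optimal in this example, for any $T>0$.
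\end{example}

\section{Conclusions and prospects}

Under (H), the three-level game has a unique open-loop equilibrium, with the feedback representation \eqref{feedback} on every finite horizon. The proof depends on the invertibility of $I+PM$ for nonnegative operators $P$ and $M$. Applied once at each level, this fact gives the responses of the players and the estimate that keeps the Riccati solutions bounded.

We have not treated controls in the diffusion or indefinite weights. In the first case the decoupling involves further matrix inverses, and in the second the operators $M_k$ or $S_k$ need not be nonnegative. It would be interesting to know how much of the argument survives in those settings.

\end{document}
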